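# Undetectable advantage distillation: covert and secret key expansion over channels with correlated noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** In covert key expansion, two parties enlarge a secret key while an adversary, who examines her channel output together with their public discussion, cannot tell that anything was sent. Existing protocols in the square-root regime require either a receiver with a better channel than the adversary, or independent noise at the two outputs. We show that with two-way discussion neither is necessary. Over a known classical-quantum channel, one single-letter inequality suffices for positive covert throughput. The inequality is also necessary for two families: finite common-noise channels with linearly independent receiver states, and classical Gaussian channels with positive gains and positively correlated noise. Over these, a key can be expanded covertly whenever it can be expanded at all. In finite dimension, with trusted full-rank transmitter noise and tomographically complete signal states, the same inequality suffices against coherent attacks. We also give a classical channel on which hiding the discussion makes key expansion impossible, although hiding only the transmission does not. The results concern feasibility; the throughputs we prove are positive but small.

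## I. Introduction

Quantum key distribution (QKD) conceals the value of a key, but not the fact that one is being distributed. Concealing that fact is the aim of covert communication, where the square-root law typically limits a sender to $O(\sqrt T)$ signals in $T$ channel uses [2–4]. The first covert QKD protocols spent more key on scheduling these signals than they produced [5]; an early approach to expansion appears in [6].

Tahmasbi and Bloch [1] gave a general framework for covert key expansion. In it, the adversary Eve tests her quantum system *jointly* with the public discussion between Alice and Bob. For a known channel, they obtained positive throughput in two situations. Forward reconciliation works if the signal is more distinguishable from silence for Bob than for Eve. Reverse reconciliation works if Bob's and Eve's observations are independent when Alice is silent.

To our knowledge, later work in the square-root regime stays within these situations. The first condition governs covert secrecy without assistance [7], and the second is assumed in the classical theory [8]. The protocol of [9] has positive throughput on nearly noiseless lines, and its authors point to the dependence created by a beam splitter as the obstacle to reverse reconciliation. The positive rates of [10] concern a different model, in which Alice has access to the channel state.

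This leaves open the natural case in which Eve has the better channel *and* shares some of Bob's noise. Without covertness, the remedy is Maurer's advantage distillation [11]: Alice and Bob discuss publicly to select the rare blocks on which they have an advantage. But that discussion is correlated with Eve's observations, so it exposes them. Encrypting it costs key on every block, while only the rare blocks yield any.

Our main contribution is a form of advantage distillation that Eve cannot detect. Alice and Bob locate the rare blocks over many rounds, so gradually that each group of discarded blocks looks almost innocent. What Eve knows about such a group is then quadratic in its bias, while the gain from the surviving blocks is linear. The discussion is encrypted, and more key is extracted from it than the encryption used. The halving procedure is adapted from communication complexity, where it appears in sparse set disjointness [12] and in low-information protocols for the AND function [13, 14]. The accounting of an interactive discussion is in the spirit of [15], and encrypted reconciliation is familiar from QKD [16]. What is new is their use for covertness and the criterion that results.

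We proceed in three steps. First, we prove a single-letter sufficient condition for covert key expansion over a known channel (Theorem 1). Second, we examine its limits. It gives the exact threshold for the two families named in the abstract (Theorem 2), while on some other channels the requirement to hide the discussion rules out any expansion (Theorem 3). Third, we show that the condition suffices against coherent attacks, a level of security left open in [1], for finite-dimensional transmitters with trusted noise and tomographically complete states (Theorem 4). We do not determine the capacity where it is positive, and we do not claim that the condition is necessary for every channel.

## II. Notation

Logarithms are natural, and the length of a key is the logarithm of the size of its alphabet. Hilbert spaces are separable unless stated otherwise. We write $\mathbb D$ for relative entropy, $\|\cdot\|_1$ for the trace norm, and $\|\cdot\|_\infty$ for the operator norm. For a state $\omega$ and Hermitian operators supported within its support, we define

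$$\langle M,M'\rangle_\omega\triangleq \operatorname{tr}\big[(\omega^{-1/4}M\omega^{-1/4})(\omega^{-1/4}M'\omega^{-1/4})\big],\qquad \|M\|_\omega^2\triangleq\langle M,M\rangle_\omega .$$

In an eigenbasis of $\omega$, we have $\|M\|^2_\omega=\sum_{ij}|M_{ij}|^2/\sqrt{\omega_i\omega_j}$. The norm is infinite if the support condition fails. Thus $\|\rho-\omega\|^2_\omega$ is the sandwiched $\chi^2$ divergence. We also allow classical systems with general alphabets, for which $\|M\|_\omega^2=\int(dM/d\omega)^2d\omega$.

A norm without a subscript refers to Eve's innocent state on the relevant number of channel uses. For a bipartite state and a bounded observable $h$ on $B$, we write

$$\rho^E[h]\triangleq\operatorname{tr}_B\big((h\otimes I)\rho^{BE}\big).$$

## III. Framework for covert and secret key generation with two-way discussion

We use the model of [1], with public messages in both directions. Alice controls a memoryless classical-quantum (cq) channel $x\mapsto\rho_x^{BE}$, where $x\in\{0,1\}$ and $0$ is the innocent symbol. Bob receives $B$ and Eve receives $E$.

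Alice and Bob have local randomness and share a uniform secret key $R$ of length $r$. They may interleave $T$ channel uses with authenticated public messages from prescribed finite alphabets, and Bob may process his systems arbitrarily. Let $W$ denote all public messages and $\mathbf E$ all of Eve's systems. Alice and Bob finally output keys $K_A,K_B$ of length $\ell$. An $(\epsilon,\delta,\mu)$-protocol satisfies:

- *reliability:* $P_e\triangleq\mathbb P(K_A\ne K_B)\le\epsilon$;
- *secrecy:* $S\triangleq\mathbb D(\rho^{K_A\mathbf EW}\|\rho_{\rm unif}^{K_A}\otimes\rho^{\mathbf EW})\le\delta$;
- *covertness:* $C\triangleq\mathbb D(\rho^{\mathbf EW}\|(\rho_0^E)^{\otimes T}\otimes\rho_{\rm unif}^W)\le\mu$.

The covert and secret key capacity $C_{\rm qck}$ is the supremum of $\liminf_T(\ell_T-r_T)/\sqrt{T\mu_T}$ over sequences of protocols with $\epsilon_T,\delta_T,\mu_T\to0$ and $(\ell_T-r_T)/\log T\to\infty$. It is zero if no such sequence exists. We impose the growth condition on the net length, which is stricter than in [1].

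We call a sequence $\mu_T\in(0,1]$ *admissible* if $\sqrt{T\mu_T}/\log T\to\infty$. Our protocols use an initial key of length $O(\sqrt{T\mu_T}\log T)$, all of which is charged against the output.

## IV. Covert and secret key generation over known cq-channels

**Theorem 1.** *Assume $\|\rho_1^E\|<\infty$. Suppose that a bounded observable $h$ on $B$ satisfies $\operatorname{tr}(h\rho_0^B)=0$ and*

$$\operatorname{tr}(h\rho_1^B)\;>\;\big\|\rho_1^E-\rho_0^E\big\|\;\big\|\rho_0^E[h]\big\|. \tag{1}$$

*Then there is $c>0$ such that, for every admissible sequence and all large $T$, there is an $(\epsilon_T,\delta_T,\mu_T)$-protocol with*

$$\ell_T-r_T\ge c\sqrt{T\mu_T},\qquad \epsilon_T,\delta_T\le e^{-c\sqrt{T\mu_T}}.$$

*In particular, $C_{\rm qck}>0$. The number of rounds of discussion does not depend on $T$.*

The proof is in Appendix A. The left side of (1) is the response of Bob's observable to the signal. The right side multiplies how well Eve sees the signal by how well she sees the innocent fluctuations of that observable. Eve may therefore be much better than Bob in the first respect, provided she is imperfect enough in the second.

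If $\rho_0^{BE}$ is a product state, the right side vanishes, and (1) holds whenever $\rho_1^B\neq\rho_0^B$. Note also that the correlations within $\rho_1^{BE}$ play no role.

For two families of channels, (1) settles the question of feasibility.

**Theorem 2.**

*(a) Common-noise channels. Let $\rho_x^{BE}=\sum_{v}P_x(v)\,\sigma_v^B\otimes\omega_v^E$, where $v$ ranges over a finite set, $P_0$ has full support, and the states $\sigma_v$ are linearly independent. Then $C_{\rm qck}>0$ if and only if there are $v,v'$ with*

$$\frac{P_1(v)}{P_0(v)}\ne\frac{P_1(v')}{P_0(v')}\qquad\text{and}\qquad\omega_v\omega_{v'}\ne0 .$$

*(b) Gaussian channels. Let Bob observe $Y=a_BX+N_B$ and Eve observe $Z=a_EX+N_E$. Here $a_B,a_E>0$, and $N_B,N_E$ are jointly Gaussian with zero mean, unit variance and correlation $\varrho\in(0,1)$. Then $C_{\rm qck}>0$ if and only if $a_B>\varrho\,a_E$.*

*In both cases the stated condition is equivalent to the existence of $h$ satisfying (1). When it fails, every $\epsilon$-reliable and $\delta$-secret protocol, covert or not, satisfies $e^{r-\ell}\ge1-\epsilon-\sqrt{\delta/2}$.*

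Part (a) says that expansion fails only if Eve can read the likelihood ratio of the noisy signal without error. It is a covert counterpart of Maurer's satellite result [11]. For example, let Alice's bit be flipped with probability $0.1$ and then broadcast, with further independent flips of probability $0.49$ for Bob and $0.001$ for Eve. The forward bound of [1] is negative and the reverse bound does not apply, yet $C_{\rm qck}>0$.

One might suspect from Theorem 2 that hiding the discussion never affects feasibility. The next result shows otherwise. Consider a finite classical channel $P_x(y,z)$ and an auxiliary channel $P_{J|XY}$ with finite output. A distribution $Q$ on the pairs $(x,y)$ with $P_x(y)>0$ induces laws $Q_Z$ and $Q_J$, through $P_x(z|y)$ and $P_{J|XY}$. Let $Q^0_Z,Q_J^0$ be the laws induced by the innocent input, and assume they have full support.

**Theorem 3.** *Suppose that the law of $Y$ given $(X,J)$ depends only on $J$, and that*

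$$\mathbb D(Q_J\|Q_J^0)\le\mathbb D(Q_Z\|Q_Z^0)\quad\text{for all }Q. \tag{2}$$

*Then every $(\epsilon,\delta,\mu)$-protocol satisfies $e^{r-\ell}\ge1-\epsilon-\sqrt{(\delta+\mu)/2}$, so $C_{\rm qck}=0$. There is a channel satisfying these hypotheses whose throughput becomes positive if $W$ is omitted from the covertness requirement.*

Theorems 2 and 3 are proved in Appendix B.

To illustrate Theorem 1 in a quantum setting, take the thermal-loss model of [3]. Alice sends the vacuum or a fixed nonzero coherent state into a beam splitter of transmissivity $\eta\in(0,1)$. The second input is thermal with mean photon number $\bar n>0$. A passive Eve collects the entire second output, but does not hold a purification of the thermal input. The innocent outputs are correlated, and for $\eta\le1/2$ Bob's channel is a degraded version of Eve's. Appendix D shows that nevertheless

$$C_{\rm qck}>0\quad\text{whenever}\quad\eta>\frac{\bar n}{2\bar n+1}. \tag{3}$$

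For $\bar n=10^{-3}$, this allows about $30$ dB of loss, compared with $3$ dB for forward reconciliation.

## V. Covert and secret key generation under coherent attacks

We now give Eve control of the line. Alice has a finite alphabet $\mathcal X\supseteq\{0,1\}$, and symbol $x$ leaves her laboratory as a state $\tau_x$ on a system $Q$. The noise that makes $\tau_x$ mixed is trusted, meaning that Eve does not hold its purification. Some assumption of this kind is unavoidable [9, Theorem 1].

Eve applies an arbitrary isometry $Q^{\otimes T}\to B^{\otimes T}\otimes\mathbf E$. The discussion starts after Bob has measured, and the protocol may abort. Without an attack, the line is a memoryless channel with isometric extension $V:Q\to B\otimes E$.

**Theorem 4.** *Let $Q$ and $B$ be finite-dimensional, let $\tau_0$ have full rank, and let the $\tau_x$ span the Hermitian operators on $Q$. Suppose that the states $\rho_x^{BE}=V\tau_xV^\dagger$, $x\in\{0,1\}$, satisfy the hypothesis of Theorem 1. Then there is $c>0$ such that, for every admissible sequence and all large $T$, some protocol has $\ell_T-r_T\ge c\sqrt{T\mu_T}$ and the following properties, with $\epsilon_T=e^{-c\sqrt{T\mu_T}}$.*

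1. *For every attack, $\mathbb D(\rho^{\mathbf EW}\|\rho_0^{\mathbf E}\otimes\rho^W_{\rm unif})\le\mu_T$, where $\rho_0^{\mathbf E}$ results from the same attack when Alice is silent.*
2. *For every attack, $\mathbb P(\text{accept},K_A\ne K_B)\le\epsilon_T$, and the subnormalized state on acceptance satisfies*
$$\big\|\rho_{\rm acc}^{K_A\mathbf EW}-\rho_{\rm unif}^{K_A}\otimes\rho_{\rm acc}^{\mathbf EW}\big\|_1\le\epsilon_T .$$
3. *Without an attack, the protocol accepts with probability at least $1-\epsilon_T$.*

The proof is in Appendix C. In contrast with Theorem 2 of the first arXiv version of [1], the attack need not be collective, covertness holds for every attack, and Bob need not have the better channel.

As an example, take a thermal qubit $\tau_0=\operatorname{diag}(1-\nu,\nu)$ with $0<\nu\le1/2$. Let $\tau_1=\tau_0+s\sigma_X$, where $\sigma_X$ is the Pauli matrix and $s>0$ is small, and add two states to complete a spanning set. Theorem 4 then applies to an amplitude-damping line of any transmissivity $\eta>0$ (Appendix D).

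## Appendix A: Proof of Theorem 1

We first amplify (1) into a stronger inequality on a block of channel uses. We then design a finite discussion for one block, and finally run it in encrypted form on many sparsely placed blocks.

### 1. Preliminaries

**Lemma 1.** *Fix a reference state $\omega$, and write $M^\circ\triangleq M-(\operatorname{tr}M)\omega$.*

1. *The inner product is multiplicative under tensor products, and $\langle M,\omega\rangle=\operatorname{tr}M$. Hence $\|M\|^2=(\operatorname{tr}M)^2+\|M^\circ\|^2$.*
2. *If $M,M'\succeq0$, then $\langle M,M'\rangle\ge0$. If $0\preceq M\preceq M'$, then $\|M\|\le\|M'\|$.*
3. *$\|M\|_1\le\|M\|$.*
4. *$\mathbb D(\rho\|\omega)\le\log\|\rho\|^2$ for every state $\rho$.*

*Proof.* Items 1 and 2 are properties of the Hilbert–Schmidt inner product. Item 3 is Hölder's inequality with exponents $4,2,4$. Item 4 is the monotonicity of the sandwiched Rényi divergence in its order [17]. In infinite dimension, compress to the first $d$ eigenvectors of $\omega$ and let $d\to\infty$, using lower semicontinuity of $\mathbb D$ for item 4. ∎

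The next lemma is Renner's leftover hash lemma in collision form [18]. For a finite family $\mathbf M=(M_a)$ of positive operators and a random function $F$ into a set $\mathcal K$, define

$$d(\mathbf M)\triangleq\mathbb E_F\sum_{k\in\mathcal K}\Big\|\sum_{a:F(a)=k}M_a-\frac1{|\mathcal K|}\sum_aM_a\Big\|_1 .$$

The triangle inequality gives $|d(\mathbf M)-d(\mathbf M')|\le2\sum_a\|M_a-M_a'\|_1$.

**Lemma 2.** *If $F$ is two-universal, then $d(\mathbf M)^2\le|\mathcal K|\sum_a\|M_a\|_\sigma^2$ for every state $\sigma$.*

*Proof.* Let $D_k$ be the operator inside the norm. Lemma 1 and the Cauchy–Schwarz inequality give $d(\mathbf M)^2\le|\mathcal K|\,\mathbb E\sum_k\|D_k\|_\sigma^2$. Moreover,

$$\mathbb E\sum_k\|D_k\|_\sigma^2=\sum_{a,a'}\Big(\mathbb P(F(a)=F(a'))-\frac1{|\mathcal K|}\Big)\langle M_a,M_{a'}\rangle_\sigma ,$$

and the terms with $a\ne a'$ are nonpositive. ∎

**Lemma 3.** *Let states $\Theta_1,\dots,\Theta_N$ satisfy $\|\Theta_i\|^2_\Omega\le\kappa$. Place them in $L$ slots by a uniformly random injection, with the state $\Omega$ in all other slots. The average state $\bar\Theta$ satisfies $\mathbb D(\bar\Theta\|\Omega^{\otimes L})\le\kappa N^2/L$.*

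*Proof.* Let $\mathcal I,\mathcal I'$ be the images of two independent injections. In the inner product of the two corresponding states, a slot contributes a factor at most $\kappa$ if it lies in $\mathcal I\cap\mathcal I'$, and a factor $1$ otherwise. A fixed set of $j$ slots lies in $\mathcal I'$ with probability at most $(N/L)^j$. Therefore

$$\|\bar\Theta\|^2\le\mathbb E\,\kappa^{|\mathcal I\cap\mathcal I'|}\le\sum_j\binom Nj(\kappa-1)^j(N/L)^j\le e^{\kappa N^2/L}.$$

Lemma 1(4) completes the proof. ∎

### 2. Amplification

A *pair* on $n$ channel uses consists of a mixture $\rho_*^{BE}$ of the states $\rho_{x_1}^{BE}\otimes\dots\otimes\rho^{BE}_{x_n}$ and a bounded operator $g\succeq0$ on $B^{\otimes n}$ with $\operatorname{tr}(g(\rho_0^B)^{\otimes n})=1$. With a pair we associate a number and three states of Eve:

$$\gamma\triangleq\operatorname{tr}(g\rho_*^B),\qquad\varphi\triangleq\rho_*^E,\qquad\psi\triangleq(\rho_0^{\otimes n})^E[g],\qquad\xi\triangleq\rho_*^E[g]/\gamma .$$

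We use only pairs with $\gamma\ge1$. All three states then have finite norm by Lemma 1(2), because $\psi\preceq\|g\|_\infty(\rho_0^E)^{\otimes n}$ and $\gamma\xi\preceq\|g\|_\infty\varphi$.

**Lemma 4.** *If (1) holds, some pair satisfies*

$$\gamma>\lambda\triangleq\max\{\|\varphi\|^2,\|\psi\|^2,\|\xi\|^2\}. \tag{4}$$

*Proof.* Choose $b_1>\|\rho_1^E-\rho_0^E\|$ and $b_2>\|\rho_0^E[h]\|$ with $\operatorname{tr}(h\rho_1^B)>b_1b_2$. For small $t>0$, consider the pair on one channel use given by

$$\rho_0+\frac t{b_1}(\rho_1-\rho_0),\qquad I+\frac t{b_2}h .$$

Its quantities satisfy

$$\gamma_1=1+t^2\,\frac{\operatorname{tr}(h\rho_1^B)}{b_1b_2}>1+t^2\ge\max\{\|\varphi_1\|^2,\|\psi_1\|^2\}.$$

Let $(\rho_n,g_n)$ be its $n$-th tensor power, so that $\gamma_n=\gamma_1^n$. Put $A=(1+t^2)^n-1$. Then $\|\varphi_n^\circ\|^2,\|\psi_n^\circ\|^2\le A$. Fix $n$ so large that $\gamma_n-1>4A$.

Now dilute this pair: for $s\in(0,1)$, set

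$$\rho_*=(1-s)\rho_0^{\otimes n}+s\rho_n,\qquad g=(1-s)I+sg_n .$$

By bilinearity, $\gamma=1+s^2(\gamma_n-1)$, $\varphi^\circ=s\varphi_n^\circ$, $\psi^\circ=s\psi_n^\circ$, and

$$\gamma\xi^\circ=s(1-s)(\varphi_n^\circ+\psi_n^\circ)+s^2\gamma_n\xi_n^\circ .$$

Hence $\lambda\le1+4As^2+O(s^3)$, which is less than $\gamma$ for small $s$. ∎

### 3. An auxiliary problem

Fix a pair satisfying (4), and an integer $m_0$ with $2^{m_0}\ge2\|g\|_\infty$. For an integer $k\ge2$, a *slot* consists of $n_0=nk$ channel uses. Put

$$m=m_0k,\qquad p=2^{-m},\qquad\Omega=(\rho_0^E)^{\otimes n_0}.$$

Since $1<\gamma\le\|g\|_\infty$, we have $pg^{\otimes k}\preceq I$, $p\gamma^k\le1/2$ and $p\le1/4$.

Alice draws a bit $\alpha$ with $\mathbb P(\alpha=1)=p$. If $\alpha=1$, she sends a random string that produces $\rho_*^{\otimes k}$; otherwise she stays silent. Bob measures $\{I-pg^{\otimes k},\,pg^{\otimes k}\}$ and obtains a bit $\beta$. Eve's subnormalized states $M_{\alpha\beta}$ are

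$$\begin{aligned}M_{00}&=(1-p)(\Omega-p\psi^{\otimes k}),&M_{01}&=(1-p)p\,\psi^{\otimes k},\\ M_{10}&=p(\varphi^{\otimes k}-p\gamma^k\xi^{\otimes k}),&M_{11}&=p^2\gamma^k\xi^{\otimes k}.\end{aligned}$$

The discussion has $m+1$ stages. In each stage, Alice and then Bob says "stop" or "continue":

- A party whose bit is $1$ always continues.
- A party whose bit is $0$ stops with probability $1/2$ in each of the first $m$ stages, using fresh coins, and stops with certainty in the last stage.

All messages after the first "stop" are blank. Let $U=(U_1,\dots,U_{2m+2})$ be the transcript. Let $M_u$ be Eve's subnormalized state for $U=u$, and $P(u)=\operatorname{tr}M_u$. Sums over $u$ run over transcripts with $P(u)>0$. Define the *gain*

$$\Gamma\triangleq\mathbb I(\alpha;\beta)-\sum_uP(u)\log\|M_u/P(u)\|^2 .$$

**Lemma 5.** *For large $k$, $\Gamma>0$. Moreover, if $O_i$ denotes the bit held by the receiver of $U_i$, then*

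$$\sum_i\mathbb H(U_i|U^{i-1}O_i)=\mathbb H(U)-\mathbb I(\alpha;\beta). \tag{5}$$

*Proof.* Each message depends only on its sender's bit, earlier messages and fresh coins. The chain rule therefore gives

$$\mathbb I(U_i;O_i|U^{i-1})=\mathbb I(\alpha;\beta|U^{i-1})-\mathbb I(\alpha;\beta|U^i).$$

Every transcript determines at least one of the two bits, so $\mathbb I(\alpha;\beta|U)=0$. Summing over $i$ proves (5).

The transcripts and their states are as follows.

| Transcript | $M_u$ |
|---|---|
| Alice stops in stage $j\le m$ | $2^{1-2j}(M_{00}+2^{j-1}M_{01})$ |
| Bob stops in stage $j\le m$ | $4^{-j}(M_{00}+2^jM_{10})$ |
| Alice stops in stage $m+1$ | $4^{-m}(M_{00}+2^mM_{01})$ |
| Bob stops in stage $m+1$ | $pM_{10}$ |
| Nobody stops | $M_{11}$ |

Call $P(u)\log\|M_u/P(u)\|^2$ the cost of $u$. By Lemma 1(1), it is at most $\|M_u^\circ\|^2/P(u)$. The formulas for $M_{\alpha\beta}$, together with $0\preceq M_{10}\preceq p\varphi^{\otimes k}$, give

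$$\|M_{00}^\circ\|,\ \|M_{01}^\circ\|,\ \|M_{10}^\circ\|\le p\lambda^{k/2},\qquad\operatorname{tr}M_{00}\ge\tfrac12,\qquad\operatorname{tr}M_{10}\ge\tfrac p2 .$$

Each of the $2m+1$ transcripts in the first three rows has a state $w(M_{00}+tM')$, with $M'\in\{M_{01},M_{10}\}$, $t\ge1$ and $wt^2\le1$. Its cost is at most

$$\frac{(2wtp\lambda^{k/2})^2}{w/2}\le8p^2\lambda^k .$$

The fourth row costs at most $2p^2\lambda^k$. For the last row we keep the logarithm, and the cost is at most $p^2\gamma^kk\log\lambda$.

It remains to bound the mutual information. A classical relative entropy is a sum of nonnegative terms $x\log(x/y)-x+y$. Keeping only the term for $\alpha=\beta=1$, and using $\mathbb P(\beta=1)\le2p$, we obtain

$$\mathbb I(\alpha;\beta)\ge p^2\gamma^k(k\log\gamma-\log2-1).$$

Altogether,

$$\Gamma\ge p^2\gamma^k\Big(k\log\frac\gamma\lambda-2-16(m_0k+1)\Big(\frac\lambda\gamma\Big)^k\Big).$$

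By (4), this is positive for large $k$. ∎

### 4. Proof of Theorem 1

Fix $k$ with $\Gamma>0$, and let $\zeta>0$ be a small constant. Define

$$z(u)\triangleq\frac{\|M_u\|^2}{P(u)},\qquad H_*\triangleq-\sum_uP(u)\log z(u).$$

By (5),

$$H_*=\Gamma+\sum_i\mathbb H(U_i|U^{i-1}O_i). \tag{6}$$

Divide the channel uses into $L=\lfloor T/n_0\rfloor$ slots, leaving any remainder silent. Put $\kappa=\lambda^k$ and $N=\lfloor\sqrt{\mu_TL/\kappa}\rfloor$. Let $\mathcal S$ be the set of injections from $\{1,\dots,N\}$ to the slots. The protocol has three steps.

1. Part of the initial key is a uniform $\mathbf S\in\mathcal S$. In each selected slot, Alice and Bob independently generate $(\alpha,\beta)$ as above. Alice is silent elsewhere.
2. They run the $N$ discussions in parallel. In round $i$, the sender compresses the $N$ symbols $U_i$ with a Slepian–Wolf code of rate $\mathbb H(U_i|U^{i-1}O_i)+\zeta$. The index is sent under a one-time pad taken from the initial key. The receiver decodes using their own bits and the earlier rounds.
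3. Alice announces a uniformly chosen member $F$ of a two-universal family with range of size $|\mathcal K|=|\mathcal S|\lfloor e^{N(H_*-2\zeta)}\rfloor$. Each party outputs $F(\mathbf S,U^N)$, computed from their own copy of the $N$ transcripts $U^N$.

*Net length.* The term $\log|\mathcal S|$ appears in both $\ell$ and $r$. By (6), $\ell-r\ge N(\Gamma-(2m+4)\zeta)-O(1)$. For small $\zeta$ and large $N$, this is at least $N\Gamma/2$.

*Reliability.* The data in the selected slots are independent and identically distributed on a fixed finite alphabet. Each of the $2m+2$ Slepian–Wolf codes can therefore be chosen with error probability exponentially small in $N$ [19].

*Covertness.* The decrypted messages do not depend on the pads. The ciphertexts are thus exactly uniform and independent of $(\mathbf E,F,K_A)$. The function $F$ is uniform and independent of $\mathbf E$. In a selected slot, Eve's average state is $(1-p)\Omega+p\varphi^{\otimes k}$, whose squared norm is at most $\kappa$. Lemma 3 gives $C\le\kappa N^2/L\le\mu_T$.

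*Secrecy.* Define

$$\mathcal T\triangleq\Big\{u^N:\prod_{j=1}^Nz(u_j)\le e^{-N(H_*-\zeta)}\Big\},$$

where $u_j$ is the transcript of the $j$-th selected slot. By Hoeffding's inequality, $\mathbb P(U^N\notin\mathcal T)$ is exponentially small in $N$.

For $a=(\mathbf s,u^N)$, Eve's subnormalized state $M_a$ is $|\mathcal S|^{-1}$ times a tensor product, with $M_{u_j}$ in slot $\mathbf s(j)$ and $\Omega$ elsewhere. Hence

$$\sum_{a\in\mathcal S\times\mathcal T}\|M_a\|^2=\frac1{|\mathcal S|}\sum_{u^N\in\mathcal T}\prod_jP(u_j)z(u_j)\le\frac{e^{-N(H_*-\zeta)}}{|\mathcal S|}. \tag{7}$$

Lemma 2 now gives $d(\mathbf M)\le e^{-N\zeta/2}+2\,\mathbb P(U^N\notin\mathcal T)$. Including the decoding errors, the distance

$$\Delta\triangleq\tfrac12\|\rho^{K_A\mathbf EW}-\rho_{\rm unif}^{K_A}\otimes\rho^{\mathbf EW}\|_1$$

is exponentially small in $N$. The continuity bound for conditional entropy [20], which does not depend on the conditioning system, yields

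$$S\le2\Delta\ell+(1+\Delta)\,\mathbb H_b\Big(\frac\Delta{1+\Delta}\Big),$$

where $\mathbb H_b$ is the binary entropy. Since $\ell=O(N\log T)$ and $N/\log T\to\infty$, this is also exponentially small in $N$. Finally, $N$ is of order $\sqrt{T\mu_T}$. ∎

## Appendix B: Proofs of Theorems 2 and 3

### 1. A one-shot converse

We use a one-shot form of the standard fact that public discussion alone creates no key [11].

**Lemma 6.** *Suppose that each channel use also produces a classical variable $J$, and that Bob's output state given $(X,J)$ depends only on $J$. Suppose the law of $(K_A,W,J^T)$ is within total variation $\Delta$ of a law under which $K_A$ is uniform and independent of $(W,J^T)$. Then $e^{r-\ell}\ge1-P_e-\Delta$.*

*Proof.* Replace each channel use by the following: Alice samples $J$ and announces it, and Bob prepares his output state himself. The law of $(K_A,K_B,R,W,J^T)$ is unchanged. The parties are now linked only by $R$ and a classical transcript, so $K_A$ and $K_B$ are independent given $(R,W,J^T)$.

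It follows that $K_A$ equals its most likely value given $(R,W,J^T)$ with probability at least $1-P_e$. As $R$ varies, these values form a list of size at most $e^r$ determined by $(W,J^T)$. An independent uniform key lies in that list with probability at most $e^{r-\ell}$. ∎

If Eve can generate $J$ from $E$, then data processing and Pinsker's inequality allow $\Delta=\sqrt{\delta/2}$.

### 2. Proof of Theorem 2

*(a)* Put $f(v)=P_1(v)/P_0(v)-1$ and $\omega=\rho_0^E$. Each $\omega_v$ is dominated by a multiple of $\omega$, so all norms are finite. By linear independence, there is a bounded observable $h$ with $\operatorname{tr}(h\sigma_v)=f(v)$ for all $v$. It satisfies

$$\operatorname{tr}(h\rho_0^B)=0,\qquad\operatorname{tr}(h\rho_1^B)=\sum_vP_0(v)f(v)^2,\qquad\rho_0^E[h]=\rho_1^E-\rho_0^E .$$

Let $G(v,v')=P_0(v)P_0(v')\langle\omega_v,\omega_{v'}\rangle$. By Lemma 1, $G$ is a symmetric probability distribution with both marginals $P_0$. The left side of (1) minus the right side equals

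$$\sum_vP_0(v)f(v)^2-\sum_{v,v'}G(v,v')f(v)f(v')=\frac12\sum_{v,v'}G(v,v')\big(f(v)-f(v')\big)^2. \tag{8}$$

Suppose (8) vanishes. For each value $j$ of $f$, put

$$A_j=\omega^{-1/4}\Big(\sum_{v:f(v)=j}P_0(v)\omega_v\Big)\omega^{-1/4}.$$

These positive operators satisfy $\operatorname{tr}(A_jA_{j'})=0$ for $j\ne j'$, so their supports are orthogonal. They sum to $\omega^{1/2}$, which gives

$$\sum_{v:f(v)=j}P_0(v)\omega_v=\omega^{1/4}A_j\omega^{1/4}=A_j^2 .$$

Thus $\omega_v\omega_{v'}=0$ whenever $f(v)\ne f(v')$. By contraposition, the condition in (a) makes (8) positive, and Theorem 1 applies.

If the condition fails, Eve can measure $J=f(v)$ without error. Given $J$, the law of $v$ does not depend on $X$, because $P_1/P_0$ is constant on each level set of $f$. Lemma 6 applies.

*(b)* We first record a convenient sufficient form of (1). Suppose an observable $g\succeq0$ has $\operatorname{tr}(g\rho_0^B)=1$ and

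$$\operatorname{tr}(g\rho_1^B)>\|\rho_1^E\|\,\|\rho_0^E[g]\|. \tag{9}$$

If $g$ is bounded, then $h=g-I$ satisfies (1), since $\sqrt{(1+x^2)(1+y^2)}\ge1+xy$. If $g$ is unbounded, truncate it at a high level. The strict inequality persists by monotone convergence and Lemma 1(2). It is homogeneous in $g$, so we may renormalize.

Take $g(y)=e^{\theta y-\theta^2/2}$ with $\theta=a_E/\varrho$. Both $\rho_0^E[g]$ and $\rho_1^E$ are then normal with mean $a_E$ and unit variance, and have squared norm $e^{a_E^2}$. The left side of (9) is $e^{a_Ba_E/\varrho}$. So (9) holds when $a_B>\varrho a_E$.

If $a_B\le\varrho a_E$, put $t=\sqrt{a_B/(\varrho a_E)}\le1$. Eve can form $J=tZ+\sqrt{1-t^2}\,N'$ with an independent standard normal $N'$. The variable $Y-t\varrho J$ contains no $X$ term and is uncorrelated with the noise in $J$. It is therefore independent of $(X,J)$, and Lemma 6 applies.

In both parts, failure of the stated condition gives $C_{\rm qck}=0$, so Theorem 1 shows that no $h$ satisfies (1). ∎

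### 3. Proof of Theorem 3

We show that a protocol that is covert and secret against $Z$ is also secret against $J$. The auxiliary receiver follows [15], and the telescoping argument is that of Csiszár and Körner [19].

Condition on a value of $(K_A,W)$. The protocol never uses $Z$ or $J$, so $Z^T$ and $J^T$ are still generated memorylessly from $(X^T,Y^T)$. Let $D_t$ be the relative entropy of the conditional law of $(J_1,\dots,J_t,Z_{t+1},\dots,Z_T)$ from $(Q_J^0)^{\otimes t}\otimes(Q_Z^0)^{\otimes(T-t)}$.

By the chain rule, $D_t-D_{t-1}$ is an average of differences $\mathbb D(Q_J\|Q_J^0)-\mathbb D(Q_Z\|Q_Z^0)$. Here $Q$ is the law of $(X_t,Y_t)$ conditioned further on $(J^{t-1},Z_{t+1}^T)$. Thus (2) gives $D_T\le D_0$. Averaging and adding $\mathbb D(P_{K_AW}\|P_{\rm unif})$, we obtain

$$\mathbb D\big(P_{K_AWJ^T}\|P_{\rm unif}\otimes(Q_J^0)^{\otimes T}\big)\le\mathbb D\big(P_{K_AWZ^T}\|P_{\rm unif}\otimes(Q_Z^0)^{\otimes T}\big)=S+C .$$

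Pinsker's inequality and Lemma 6 prove the bound.

*The example.* Let $Y=0$ if $X=1$, and let $Y=1$ with probability $1/40$ if $X=0$. The possible pairs $(X,Y)$ are $(1,0)$, $(0,0)$ and $(0,1)$. With probability $39/40$, Eve's output $Z$ is the true pair; otherwise it is uniform on the three pairs.

Let $J$ be $0$, a fair bit, and $1$ on these pairs, respectively. Since $J=0$ forces $Y=0$ and $J=1$ forces $X=0$, the first hypothesis holds.

To check (2), put $s=Q(1,0)$ and $t=Q(0,1)-1/40$. Then $Q_J(1)-Q_J^0(1)=(t-s)/2$ and $Q_J^0(1)=41/80$. Bounding relative entropy by $\chi^2$ gives

$$\mathbb D(Q_J\|Q_J^0)\le\frac{(t-s)^2}{1-40^{-2}}\le2.01\,(s^2+t^2).$$

For $x\in[0,1]$ and $y\in(0,1]$, Taylor's formula gives

$$x\log\frac xy-x+y=(x-y)^2\int_0^1\frac{(1-w)\,dw}{y+w(x-y)}\ge(x-y)^2\Big(\log\frac1y-1\Big),$$

where we bounded the denominator by $y+w$. Both $Q_Z^0(1,0)$ and $Q_Z^0(0,1)$ are below $1/30$. Keeping these two terms of the relative entropy,

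$$\mathbb D(Q_Z\|Q_Z^0)\ge\Big(\frac{39}{40}\Big)^2(\log30-1)(s^2+t^2)\ge2.28\,(s^2+t^2).$$

This proves (2).

Now omit $W$ from the covertness requirement. Alice privately picks $N$ random slots of length two and sends $01$ or $10$, uniformly, in each. By Lemma 3, $Z^T$ is $\mu$-covert for $N$ of order $\sqrt{T\mu}$. She then announces the slots, and Bob announces those in which he saw a $1$. In each such slot he knows her choice exactly. Eve's observation has full support under both choices, so her conditional entropy is positive. Privacy amplification yields a key of length proportional to $N$. ∎

## Appendix C: Proof of Theorem 4

### 1. Covert channel estimation

Take the slot, the discussion and the set $\mathcal T$ of Appendix A, designed for the honest channel. Since $\tau_0$ has full rank, there is a constant $\kappa\ge1$ such that every input string of a slot yields a state at most $\kappa\tau_0^{\otimes n_0}$.

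A *slot attack* is a channel $Q^{\otimes n_0}\to B^{\otimes n_0}$. We represent it by an isometry $V'$ with an environment of fixed finite dimension. Let $\Omega'$ and $M_u'$ be the resulting innocent state and transcript states of Eve. They satisfy $0\preceq M_u'\preceq\kappa\Omega'$. Call the attack *good* if

$$\|M_u'\|^2_{\Omega'}\le e^\zeta\|M_u\|_\Omega^2$$

for each of the transcripts $u$ in the table of Lemma 5.

In a *test slot*, Alice sends a uniform string from $\mathcal X^{n_0}$ and Bob performs a fixed informationally complete measurement. The joint law of string and outcome is the *test distribution*. Because the $\tau_x$ span the Hermitian operators, it determines the slot attack as a channel.

**Lemma 7.** *There is $\theta>0$ such that every slot attack whose test distribution is within total variation $2\theta$ of the honest one is good.*

*Proof.* We first show that $\|M\|_\Omega^2$ is continuous on the set of pairs with $0\preceq M\preceq\kappa\Omega$, even where $\Omega$ is singular. Write $M=\Omega^{1/2}H\Omega^{1/2}$ with $0\preceq H\preceq\kappa I$. For every such $H$, we have $\|M\|_\Omega^2=\operatorname{tr}(H\Omega^{1/2}H\Omega^{1/2})$. Along a convergent sequence of pairs, any subsequence has a further subsequence on which $H$ converges. Its limit represents the limiting pair, which proves continuity.

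If the lemma failed, compactness would give isometries that are not good and that converge to one with the honest test distribution. The limit is an isometric extension of the honest slot channel. The norms are invariant under isometries of the environment, so they converge to the positive values $\|M_u\|^2_\Omega$. This is a contradiction. ∎

### 2. The protocol

Put $N=\lfloor\frac12\sqrt{\mu_TL/\kappa}\rfloor$ and $N_0=\lceil\zeta N\rceil$. We modify the protocol of Appendix A in three ways.

1. The injection $\mathbf S\in\mathcal S$ now selects $N+N_0$ slots, of which the last $N_0$ are test slots.
2. After the discussion, Alice sends her test strings and a two-universal hash of her copy of $U^N$, both encrypted. This check function is public and has $\lceil e^{\zeta N}\rceil$ values. Bob accepts if the hash matches his copy, his copy lies in $\mathcal T$, and the empirical test distribution is within $\theta$ of the honest one. He sends his decision encrypted.
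3. $F$ is a uniformly random function into a set of size $|\mathcal S|\lfloor\kappa^{-N_0}e^{N(H_*-3\zeta)}\rfloor$.

All messages have fixed lengths and are sent whatever the decision. The net length is $N(\Gamma-O(\zeta))-O(1)$, which is at least $N\Gamma/2$ for small $\zeta$ and large $N$.

Property 3 follows from Appendix A and Hoeffding's inequality.

For property 1, $W$ is uniform and independent of $\mathbf E$ under every attack. Each emitted slot state has squared norm at most $\kappa$ relative to $\tau_0^{\otimes n_0}$, by Lemma 1. Lemma 3 and data processing bound the relative entropy by $\kappa(N+N_0)^2/L\le\mu_T$.

Let $\mathcal A$ be the event that Bob accepts and the two copies of $U^N$ agree. Under every attack, acceptance without $\mathcal A$ has probability at most $e^{-\zeta N}$. This proves the first part of property 2.

On $\mathcal A$, induction on the rounds shows that both copies equal the true transcripts, namely those determined by the bits and local coins. For secrecy, it therefore suffices to bound $d(\mathbf M)$, where $M_a$ is Eve's subnormalized state on the event $\mathcal A\cap\{(\mathbf S,U^N)=a\}$. We do so for each fixed value of the check function.

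### 3. Reduction to independent attacks

We adapt the postselection technique [21]. Conjugating an attack by a permutation of the slots amounts to relabeling $\mathbf S$. This leaves $d(\mathbf M)$ unchanged, since $\mathbf S$ and $F$ are uniform. The attack averaged over all permutations has an extension in which Eve holds the permutation, so averaging cannot decrease $d(\mathbf M)$. We may thus assume that the attack is a permutation-covariant channel $\mathcal E$ on $L$ slots.

We use the following result [22, Section 3]. For fixed finite-dimensional systems $D,D'$ and a state $\sigma_D$, there is a probability measure on the extensions $\sigma_{DD'}$ of $\sigma_D$ such that every permutation-invariant extension of $\sigma_D^{\otimes L}$ is at most $\operatorname{poly}(L)\int\sigma_{DD'}^{\otimes L}\,d\sigma$.

Apply this to the Choi state of $\mathcal E$. Tensor powers span a space of dimension polynomial in $L$, so Carathéodory's theorem reduces the integral to polynomially many terms. We obtain an integer $q=L^{O(1)}$, probabilities $w_i$, and slot attacks $\mathcal E_i$ such that

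$$q\sum_{i=1}^qw_i\,\mathcal E_i^{\otimes L}-\mathcal E$$

is completely positive.

Let $V_i$ extend $\mathcal E_i$. Consider the attack $\bar V=\sum_i\sqrt{w_i}\,V_i^{\otimes L}\otimes|i\rangle$, in which Eve keeps the index, and let $\bar{\mathbf M}$ be its family of states. Comparing purifications of the two Choi operators shows that an isometric extension of $\mathcal E$ equals $\sqrt q\,(I\otimes G)\bar V$, for some contraction $G$ acting on the environment. Hence $M_a=qG\bar M_aG^\dagger$, and

$$d(\mathbf M)\le q\,d(\bar{\mathbf M}). \tag{10}$$

The diagonal blocks of $\bar M_a$ in the index are $w_iM_a^{(i)}$, where $\mathbf M^{(i)}$ is the family for $\mathcal E_i^{\otimes L}$. Let $\Pi$ project the index onto the good attacks.

By Lemma 7 and Hoeffding's inequality, an attack $\mathcal E_i^{\otimes L}$ that is not good passes the test with probability at most $\epsilon_0$, where $\epsilon_0$ is exponentially small in $N$ and independent of $i$. Thus $\sum_a\operatorname{tr}((I-\Pi)\bar M_a)\le\epsilon_0$, and the Cauchy–Schwarz inequality gives

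$$\sum_a\|\bar M_a-\Pi\bar M_a\Pi\|_1\le2\sqrt{\epsilon_0}. \tag{11}$$

Now let $\mathcal E_i$ be good, with innocent slot state $\Omega_i$. The operator $M_a^{(i)}$ vanishes unless $a\in\mathcal S\times\mathcal T$. It is dominated by the product operator obtained by dropping the restriction to $\mathcal A$, in which each test slot has squared norm at most $\kappa$. Lemma 1(2) and the computation in (7) give

$$\sum_a\|M_a^{(i)}\|^2_{\Omega_i^{\otimes L}}\le\frac{\kappa^{N_0}e^{-N(H_*-2\zeta)}}{|\mathcal S|}\le\frac{e^{-N\zeta}}{|\mathcal K|}.$$

The pinching inequality states that $\Pi\bar M_a\Pi\preceq q\sum_{i\ \rm good}w_iM_a^{(i)}\otimes|i\rangle\langle i|$. With the reference state $\sigma=q^{-1}\sum_i\Omega_i^{\otimes L}\otimes|i\rangle\langle i|$, it follows that

$$\sum_a\|\Pi\bar M_a\Pi\|_\sigma^2\le\frac{q^3e^{-N\zeta}}{|\mathcal K|}.$$

Combining Lemma 2 with (10) and (11), we obtain

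$$d(\mathbf M)\le q\big(4\sqrt{\epsilon_0}+q^{3/2}e^{-N\zeta/2}\big).$$

Since $\log q=O(\log T)=o(N)$, this is exponentially small in $N$, uniformly over attacks. ∎

## Appendix D: Calculations for the examples

*Thermal-loss channel.* Let $\omega=(1-t)t^{\hat a^\dagger\hat a}$ be thermal with mean photon number $n_E=t/(1-t)$. Let $D(b)$ be the displacement by a real amplitude $b$. Normal ordering gives

$$D(b)\,t^{\hat a^\dagger\hat a}D(b)^\dagger=e^{-(1-t)b^2}e^{(1-t)b\hat a^\dagger}\,t^{\hat a^\dagger\hat a}\,e^{(1-t)b\hat a}.$$

Applying this identity with $t$ and then with $\sqrt t$ shows that $\omega^{-1/4}D(b)\omega D(b)^\dagger\omega^{-1/4}$ equals $e^{(1-t)b^2/\sqrt t}$ times a displaced copy of $\omega^{1/2}$. Hence

$$\|D(b)\omega D(b)^\dagger\|^2=\exp\frac{2b^2}{\sqrt{n_E(n_E+1)}}. \tag{12}$$

In the model of Section IV, $n_E=\eta\bar n$. Choose the phase reference so that Alice's signal shifts the quadrature $\hat q=(\hat a+\hat a^\dagger)/\sqrt2$ by $s>0$. The shifts at Bob and Eve then have magnitudes $\sqrt\eta\,s$ and $\sqrt{1-\eta}\,s$. The innocent covariance of their quadratures has magnitude $\sqrt{\eta(1-\eta)}\,\bar n$.

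Take $g\propto e^{\theta\hat q_B}$ with $\theta=s/(\sqrt\eta\,\bar n)$, normalized so that $\operatorname{tr}(g\rho_0^B)=1$. Then $\operatorname{tr}(g\rho_1^B)=e^{s^2/\bar n}$. The state $\rho_0^E[g]$ is $\omega$ shifted by $\theta$ times the covariance, that is, by magnitude $\sqrt{1-\eta}\,s$. By (12), condition (9) reads

$$\frac1{\bar n}>\frac{1-\eta}{\sqrt{\eta\bar n(\eta\bar n+1)}},$$

which is equivalent to the inequality in (3).

*Amplitude damping.* Here $V|0\rangle=|00\rangle$ and $V|1\rangle=\sqrt\eta\,|10\rangle+\sqrt{1-\eta}\,|01\rangle$. With $h=\sigma_X$,

$$\operatorname{tr}(h\rho_1^B)=2s\sqrt\eta,\qquad\rho_1^E-\rho_0^E=s\sqrt{1-\eta}\,\sigma_X,\qquad\rho_0^E[h]=\nu\sqrt{\eta(1-\eta)}\,\sigma_X .$$

For $\eta=1$, the right side of (1) vanishes. Otherwise $\rho_0^E=\operatorname{diag}(1-y,y)$ with $y=\nu(1-\eta)$, and $\|\sigma_X\|^2=2/\sqrt{y(1-y)}$. The right side of (1) is then $2s\sqrt\eta\sqrt{y/(1-y)}$. Since $y<1/2$, condition (1) holds.
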